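\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,palatino}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
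\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Failing to Specialize: A Short Proof of the Lower Bound\\
for Disjoint Gating-Expert Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) model must learn both its experts and the router that chooses among them.
Farhat et al.\ motivate learning the two together by a lower bound: linear experts fitted under a frozen random router stay far from the true experts, and training the router afterwards does not repair the loss.
We give a short proof of this theorem.
A random router is close to a \emph{blind} one, whose choices are independent of the label, and under a blind router the experts can be read off by symmetry.
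The proof covers the whole range $2\le m\le\sqrt d$ of $m$ experts in dimension $d$, drops the covariance assumption of the original, and allows any final router.
It also determines the constant in the loss bound.
In units of the input variance, the worst-case lower bound has order $1-\rho^2+1/\log m$, where $\rho$ is the overlap between the true gates and the true experts.
\end{abstract}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\begin{center}\textbf{Paper Meta-Analysis Card}\end{center}
\textbf{Research genesis:} Theorem 1 of \cite{farhat}, on training the experts before the router.

\smallskip
\textbf{Methodology:} Solve one symmetric case exactly, then perturb it.

\smallskip
\textbf{What remains open:} Several alternating rounds of training, and non-Gaussian inputs.

\smallskip
\textbf{Theoretical implications:} The first stage retains essentially only the best affine approximation of the label. No router can recover the rest.
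\end{minipage}}
\end{center}

\section{Introduction}

MoEs \cite{jacobs,shazeer} divide a prediction task among experts by means of a gating function, or router.
Training all their parts together provably succeeds in several models \cite{chen,liao,candocia}.
Freezing the gates is nevertheless tempting, since linear experts can then be fitted by least squares \cite{fiat}.
Farhat et al.\ \cite{farhat} give a lower bound against this shortcut, for top-$1$ routing on Gaussian data.

Theirs is the only proof of the bound that we know.
It works directly with the irregular cells of the random router.
It assumes a lower bound on truncated Gaussian covariances, inverts the normal equations in blocks, and tracks the $m^2$ intersections of random cells with true cells.
This raises the question: \textit{``Can we tell what the experts learn without computing on the random cells?''}

\textbf{Main idea and our contributions.}
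We move the random gates slightly, so that they become orthonormal and orthogonal to everything on which the label depends.
The cells are then congruent and independent of the label.
Our findings are:
\begin{itemize}[leftmargin=*]
\item For such a router, symmetry identifies the experts, and Jensen's inequality bounds the error of every later router. No intersections of cells appear.
\item Undoing the move barely changes the experts. This gives both conclusions of \cite[Theorem 1]{farhat}, with no auxiliary assumption.
\item The loss bound is sharp. Its constant is uniform in $m$ when the overlap of true gates and true experts is bounded away from one. At overlap one it can decay like $1/\log m$, a case that the statement in \cite{farhat} overlooks.
\end{itemize}
The near-orthogonality of random gates to the ground truth is already the starting point of \cite{farhat}.
The limits of frozen random features, and in particular the principle that they capture only the low-degree part of a target, are known from \cite{yehudai,ghorbani}.
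Lemma~\ref{lem:anti} below is a variant of the Mills-ratio argument for anti-concentration of Gaussian maxima \cite{cck}.
The H\"older step in Lemma~\ref{lem:teacher} follows the usual proof of level-$k$ inequalities \cite[Chapter 9]{odonnell}.

\section{Background}

\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\norm{\cdot}$ for the Euclidean and operator norms.
The projection of $\bx$ on a subspace $\cU$ is $\bx_{\cU}$.
A set $\cK\subseteq\R^d$ also stands for the event $\bx\in\cK$, with indicator $\I_{\cK}$.
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and ``small'' means below a suitable absolute constant.
The $j$th \emph{cell} of a list $\bv_1,\dots,\bv_m$ is the convex cone $\{\bx:\bv_j^\top\bx\ge\max_i\bv_i^\top\bx\}$.

\textbf{Problem formulation.}
The model is that of \cite{farhat}.
Fix two orthonormal lists $\bV^\star=[\bv_1^\star,\dots,\bv_m^\star]$ and $\bW^\star=[\bw_1^\star,\dots,\bw_m^\star]$ in $\R^d$, and let $\cC_k$ be the cells of the first.
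The data are
\[
\bx\sim\mathcal N(\bm0,\sigma^2\bI_d),\qquad y=\sum_{k=1}^m\I_{\cC_k}\,\bw_k^{\star\top}\bx .
\]
A model $\bm\theta=\{(\bv_j,\bw_j)\}_{j=1}^m$ has loss
\[
\cL(\bm\theta)=\tfrac12\,\E\Big[\sum_{j=1}^m\I\big\{\bv_j^\top\bx\ge\max_i\bv_i^\top\bx\big\}\,(\bw_j^\top\bx-y)^2\Big],
\]
which vanishes at the ground truth.
We call $\rho=\norm{\bV^{\star\top}\bW^\star}\in[0,1]$ the \emph{overlap}.

\section{The Failure of Disjoint Router-Expert Training}\label{sec:theory}

Draw $\bV_0=[\bv_{1,0},\dots,\bv_{m,0}]$ with independent $\mathcal N(\bm0,\gamma^2\bI_d)$ columns, and let $\cR_j$ be its cells.
Disjoint training fits the experts on these cells and then optimizes the gates:
\[
\hat\bw_j=\argmin_{\bw}\E\big[\I_{\cR_j}(\bw^\top\bx-y)^2\big],
\qquad
\cL(\hat{\bm\theta})=\inf_{\bv_1,\dots,\bv_m}\cL\big(\{(\bv_j,\hat\bw_j)\}_{j=1}^m\big).
\]

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ such that, for all $2\le m\le\sqrt d$, all $\gamma,\sigma>0$ and all orthonormal lists $\bV^\star,\bW^\star$,
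\begin{align}
\E_{\bV_0}\norm{\hat\bw_j-\bw_k^\star}&\ge c\qquad\text{for all } j,k\in[m],\label{eq:par}\\
\E_{\bV_0}\cL(\hat{\bm\theta})&\ge c\,\sigma^2\Big(1-\rho^2+\frac1{\log m}\Big).\label{eq:loss}
\end{align}
Moreover, with probability at least $1-C\exp(-cd/\log^{12}m)$, all these bounds hold with the expectations removed.
\end{theorem}

\begin{proposition}\label{prop}
For all $2\le m\le\sqrt d$ and $\rho\in[0,1]$, some ground truth of overlap $\rho$ has $\E_{\bV_0}\cL(\hat{\bm\theta})\lesssim\sigma^2(1-\rho^2+1/\log m)$.
\end{proposition}

\textbf{Remarks:}
In \cite{farhat}, both expectations are asserted to be $\Omega(1)$ with probability $1-\exp(-\Theta(m^2))$.
The expectations remove the only randomness, so \eqref{eq:par} and \eqref{eq:loss} hold with probability one.
The other differences in our statement are forced.
\begin{itemize}[leftmargin=*]
\item \textit{Number of experts.} For $m=1$ the first stage recovers $\bw_1^\star$, so $m\ge2$ is needed.
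\item \textit{Scale.} The loss is proportional to $\sigma^2$ and must be measured in that unit. The choice in \cite{farhat} is $\sigma^2=d^{-1/2}$ in the text and $\sigma^2=1/d$ in the proof. With either, even zero experts have a loss that tends to $0$.
\item \textit{Overlap.} By \eqref{eq:loss}, the loss is $\Omega(\sigma^2)$ for every ground truth when $m$ is fixed, and uniformly in $m\le\sqrt d$ when $\rho$ is bounded away from $1$. Proposition~\ref{prop} shows that no constant works for all $m$ and $\rho$ at once. The original argument needs the same condition on $\rho$ implicitly. Its bound carries a factor $1-\norm{\hat{\mathbf U}^\top\bW^\star}$, where $\hat{\mathbf U}$ is an orthonormal basis of a space containing the $\bv_k^\star$, and this factor is at most $1-\rho$.
\end{itemize}
Finally, the last computation in \cite{farhat} evaluates the loss on the initial cells.
Ours covers the trained router, because it bounds the error of the best expert at each input.
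The proofs are in Appendix~\ref{sec:proof} and Appendix~\ref{sec:sharp}.

\section{Overview of the Proof}\label{sec:overview}

Rescaling $\bx$ or $\bV_0$ changes neither the cells nor the experts.
From now on we take $\sigma=1$ and $\gamma=1/\sqrt d$.

\textbf{The label.}
Split $y$ into its best affine approximation and a remainder:
\[
y=\mu+\bg^\top\bx+h,\qquad \mu=\E[y],\quad \bg=\E[y\bx],\qquad\text{so that}\quad \E[h]=0,\quad\E[h\bx]=\bm0.
\]
Let $\cT$ be the span of all $\bv_k^\star-\bv_\ell^\star$ and all $\bw_k^\star$, so that $m\le\dim\cT\le2m-1$.
The label depends only on $\bx_\cT$.
Hence $\bg\in\cT$, and $h$ too depends only on $\bx_\cT$.

\textbf{Blind routers.}
An orthonormal list $\bq_1,\dots,\bq_m$ is \emph{blind} if all differences $\bq_i-\bq_j$ are orthogonal to $\cT$.
We denote its cells by $\cQ_j$, and the least-squares expert on $\cQ_j$ by $\bw_j^\circ$.

\textbf{The argument.}
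Under a blind router the experts learn only $\mu$ and $\bg$ (Lemma~\ref{lem:blind}).
These describe the ground truth poorly (Lemma~\ref{lem:teacher}).
A nearly blind router gives nearly the same experts (Lemma~\ref{lem:stable}), and a random router is nearly blind.
The last two lemmas share a one-dimensional density estimate (Lemma~\ref{lem:anti}).

\section{Limitations}

As in \cite{farhat}, the result concerns population least squares, isotropic Gaussian inputs and a single round of training.
It does not show that joint training succeeds.
We have not optimized the constants, or the power of $\log m$ in the additional statement without expectations.

\section{Conclusions}

Experts trained under a random router behave as if the router were independent of the label.
This one comparison yields the lower bound for disjoint training, together with its correct dependence on the number of experts and on the overlap.

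\appendix

\section{Missing Proof of Theorem~\ref{thm}}\label{sec:proof}

We first record a standard estimate.
Let $Z$ be the largest absolute value of at most $2m$ centered Gaussians, each of variance at most $1$.
Then $\Pr(Z>t)\le4me^{-t^2/2}$.
Integrating this tail beyond $t^2=2\log(m/p)$ gives
\begin{equation}\label{eq:tail}
\E[\I_{\mathcal E}Z^2]\lesssim p\log(m/p)\qquad\text{for every event $\mathcal E$ with }\Pr(\mathcal E)\le p\le1 .
\end{equation}

\subsection{Analysis of a Blind Router}

\begin{lemma}\label{lem:blind}
For a blind router and all $j,k\in[m]$,
\[
\norm{\bw_j^\circ-\bw_k^\star}\ge\norm{\bg-\bw_k^\star},
\qquad
\E\min_i|y-\bw_i^{\circ\top}\bx|\ge\tfrac12\E|h| .
\]
\end{lemma}

\begin{proof}
Let $\bu_j=\bq_j-\frac1m\sum_i\bq_i$, $\cU=\spn\{\bu_j\}$ and $N=\max_j\bu_j^\top\bx\ge0$.
The cells and $N$ depend only on $\bx_\cU$, which is independent of $(h,\bx_{\cU^\perp})$ because $\cU\perp\cT$.
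Thus
\[
\E[\I_{\cQ_j}h\bx]=\E[\I_{\cQ_j}\bx_\cU]\,\E[h]+\Pr(\cQ_j)\,\E[h\bx_{\cU^\perp}]=\bm0 .
\]
Least squares is linear in the label, so $\bw_j^\circ=\bg+\mu\bc_j$, where $\bc_j$ is the least-squares fit of the constant $1$ on $\cQ_j$.
Being unique, $\bc_j$ is fixed by the symmetries of $\cQ_j$.
These include negating $\cU^\perp$ and permuting the $\bq_i$ with $i\ne j$, so $\bc_j$ is a multiple of $\bu_j$.
Given $\cQ_j$, the variable $\bu_j^\top\bx$ has the law of $N$.
Therefore
\[
\bw_j^\circ=\bg+\mu\beta\,\bu_j,\qquad \beta=\E[N]/\E[N^2].
\]
The first claim follows, as $\bu_j\perp\bg-\bw_k^\star$.

For the second, assume $\mu\ge0$ by negating $\bW^\star$ if necessary.
Then $y-\max_i\bw_i^{\circ\top}\bx=h+\mu(1-\beta N)$.
Since $N$ is independent of $h$ and $\beta\,\E[N]\le1$, Jensen's inequality gives
\[
\E\min_i|y-\bw_i^{\circ\top}\bx|\ \ge\ \E\big(h+\mu(1-\beta N)\big)_+\ \ge\ \E[h_+]=\tfrac12\E|h| .\qedhere
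\]
\end{proof}

\subsection{Analysis of the Cells and the Ground Truth}

\begin{lemma}\label{lem:anti}
Let $\bq_1,\dots,\bq_m$ be any orthonormal list, with $j$th cell $\cQ_j$ and margin $G(\bx)=\bq_j^\top\bx-\max_{i\ne j}\bq_i^\top\bx$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every unit vector $\ba$ and $s\in\R$, we have $\E\big[|\ba^\top\bx-s|\;\big|\;\cQ_j\big]\gtrsim1/\sqrt{\log m}$.
\item If $\eta\sqrt{\log m}$ is small, then $\Pr(|G|\le\eta)\lesssim\eta\sqrt{\log m}/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK$ be closed with $\Pr(\cK)\ge1/m$, and let $\be$ be a unit vector with $\cK+t\be\subseteq\cK$ for all $t\ge0$.
Suppose that $F(\bx+t\be)=F(\bx)+\kappa t$ for all $\bx$ and $t$, with $\kappa\ge1/3$.
We claim that, given $\cK$, the density of $F(\bx)$ is $O(\sqrt{\log m})$.

Write $\bx=\bz+t\be$ with $\bz\perp\be$.
Given $\bz$ and $\cK$, the variable $t$ is a standard Gaussian conditioned on $t\ge\tau$, for some $\tau\in[-\infty,\infty)$.
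If $\tau\le0$, its density is below $1$ and its mean is nonnegative.
If $\tau>0$, its maximal density $e^{-\tau^2/2}/\int_\tau^\infty e^{-u^2/2}du$ equals its mean.
Averaging over $\bz$ bounds the density of $F$ by $3(1+\E[t\mid\cK])$, and \eqref{eq:tail} proves the claim.

For (i), assume $\ba^\top\bq_j\ge0$ by negating $(\ba,s)$ if necessary.
The vector $2\bq_j+\ba$ lies in the convex cone $\cQ_j$, and its direction $\be$ has $\ba^\top\be\ge1/3$.
Apply the claim to $\cK=\cQ_j$ and $F=\ba^\top\bx-s$.
A variable with density at most $B$ has mean absolute value at least $1/(4B)$, which gives (i).
For (ii), take $\cK=\{G\ge-\eta\}$, $\be=\bq_j$ and $F=G$.
Then $p=\Pr(|G|\le\eta)$ satisfies $p\lesssim\eta\sqrt{\log m}\,(1/m+p)$, and we rearrange.
\end{proof}

\begin{lemma}\label{lem:teacher}
We have $\norm{\bg-\bw_k^\star}\ge1/72$ for all $k$, and $\E|h|\gtrsim\sqrt{1-\rho^2}+1/\sqrt{\log m}$.
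\end{lemma}

\begin{proof}
Let $\bar\bw=\frac1m\sum_k\bw_k^\star$, so that $\norm{\bw_k^\star-\bar\bw}^2=1-1/m$.
The matrices $\bD_k=\E[\I_{\cC_k}(\bx\bx^\top-\bI_d)]$ sum to zero, so
\[
\bg-\bar\bw=\sum_k\bD_k(\bw_k^\star-\bar\bw).
\]
They have a common Frobenius norm $r$.
Their ranges lie in the $(m-1)$-dimensional space $\cU^\star=\spn\{\bv_k^\star-\bv_\ell^\star\}$, since $\cC_k$ depends only on $\bx_{\cU^\star}$.
The matrix $\bS=\sum_k\bD_k^2$ commutes with all permutations of the $\bv_k^\star$, so it is a scalar on $\cU^\star$.
By Cauchy--Schwarz,
\[
\norm{\bg-\bar\bw}^2\le\norm{\bS}\sum_k\norm{\bw_k^\star-\bar\bw}^2=(m-1)\norm{\bS}=\tr\bS=mr^2 .
\]
To bound $r$, let $\psi=\bx^\top\bD_1\bx-\tr\bD_1$.
This function is even and centered, with $\E[\psi^2]=2r^2$ and $\E[\psi^4]=12r^4+48\tr\bD_1^4\le60r^4$.
The set $\cK=\cC_1\cup(-\cC_1)$ has probability $2/m$, and
$2r^2=\E[(\I_\cK-\tfrac2m)\psi]=\E[\I_\cK\psi]$.
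Cauchy--Schwarz on the first expression and H\"older on the second give
\[
mr^2\le\min\big\{1-2/m,\ \sqrt{30/m}\big\}\le(1-1/m)-1/36,
\]
where we use the first term for $m\le36$ and the second otherwise.
Hence $\norm{\bg-\bw_k^\star}\ge\norm{\bw_k^\star-\bar\bw}-\norm{\bg-\bar\bw}\ge1/72$.

On $\cC_k$ we have $h=(\bw_k^\star-\bg)^\top\bx-\mu$, so Lemma~\ref{lem:anti}(i) gives $\E|h|\gtrsim1/\sqrt{\log m}$.
Next condition on $\bV^{\star\top}\bx$, which determines $k$.
As $\bg-\bar\bw\in\cU^\star$, the variable $h$ is then Gaussian with variance
$\norm{(\bI_d-\bV^\star\bV^{\star\top})(\bw_k^\star-\bar\bw)}^2\ge(1-\rho^2)(1-1/m)$.
So $\E|h|\gtrsim\sqrt{1-\rho^2}$ as well.
\end{proof}

\subsection{Analysis of the Random Router}

\begin{lemma}\label{lem:stable}
Let $0<\eps\le1/2$ and $\lambda=\log(m/\eps)$, with $\eps\lambda^3$ small.
If a blind router satisfies $\norm{\bv_{i,0}-\bq_i}\le\eps$ for all $i$, then $\norm{\hat\bw_j-\bw_j^\circ}\lesssim\eps\lambda^5$ for all $j$.
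\end{lemma}

\begin{proof}
On the symmetric difference $\cR_j\triangle\cQ_j$, the margin obeys $|G|\le2\max_i|(\bv_{i,0}-\bq_i)^\top\bx|$.
The right side exceeds $\eta=4\eps\sqrt\lambda$ with probability at most $4me^{-2\lambda}=4\eps^2/m$.
By Lemma~\ref{lem:anti}(ii), $\Pr(\cR_j\triangle\cQ_j)\lesssim\eps\lambda/m$.

Let $\bA=m\E[\I_{\cQ_j}\bx\bx^\top]$ and $\bb=m\E[\I_{\cQ_j}y\bx]$, and define $\hat\bA,\hat\bb$ likewise on $\cR_j$.
Lemma~\ref{lem:anti}(i) gives $\norm{\bA^{-1}}\lesssim\lambda$.
For each unit vector $\ba$, apply \eqref{eq:tail} to $Z=\max\{|\ba^\top\bx|,\max_k|\bw_k^{\star\top}\bx|\}$, which dominates $|y|$.
This gives
\[
\norm{\bb}\lesssim\lambda,\qquad\norm{\hat\bA-\bA}+\norm{\hat\bb-\bb}\lesssim\eps\lambda^2 .
\]
Since $\eps\lambda^3$ is small, $\norm{\hat\bA^{-1}}\lesssim\lambda$.
The lemma follows from
\[
\hat\bw_j-\bw_j^\circ=\hat\bA^{-1}\big[(\hat\bb-\bb)-(\hat\bA-\bA)\bA^{-1}\bb\big].\qedhere
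\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\eps=\eps_0/\log^6m$ for a small absolute constant $\eps_0$.
Call $\bV_0$ \emph{good} if its columns are within $\eps$ of those of some blind router.
We have $\lambda\lesssim\log(1/\eps_0)\log m$, so for good $\bV_0$ Lemma~\ref{lem:stable} gives
\[
\delta:=\max_j\norm{\hat\bw_j-\bw_j^\circ}\lesssim\eps_0\log^5(1/\eps_0)/\log m .
\]
The cells of any router cover $\R^d$, so $2\cL(\hat{\bm\theta})\ge\E\min_j(y-\hat\bw_j^\top\bx)^2$.
By Lemmas~\ref{lem:blind} and~\ref{lem:teacher}, and \eqref{eq:tail} with $p=1$, we can fix $\eps_0$ so that
\begin{gather*}
\norm{\hat\bw_j-\bw_k^\star}\ge\tfrac1{72}-\delta\ge\tfrac1{100},\\
\sqrt{2\cL(\hat{\bm\theta})}\ge\E\min_j|y-\hat\bw_j^\top\bx|\ge\tfrac12\E|h|-O\big(\delta\sqrt{\log m}\big)\gtrsim\sqrt{1-\rho^2}+\frac1{\sqrt{\log m}} .
\end{gather*}
It remains to bound the probability that $\bV_0$ is good.

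For $n\ge m$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}.
Apply this with $t=\eps\sqrt d/4$ to the components of $\sqrt d\,\bV_0$ in $\cT$ and in $\cT^\perp$.
Let $\bQ$ be the orthonormal polar factor of the second component, which is a blind router.
Since $\dim\cT\le2m$, with probability at least $1-4e^{-\eps^2d/32}$,
\[
\norm{\bV_0-\bQ}\le2(\sqrt{2m}+\sqrt m+t)/\sqrt d\le5d^{-1/4}+\eps/2 .
\]
For $d$ above an absolute constant $d_0$, we have $\dim\cT^\perp\ge m$ as required, the right side is at most $\eps$, and the probability is at least $1/2$.
This proves the theorem for $d>d_0$.

Finitely many pairs $(m,d)$ remain.
A blind router still exists, because its differences span $m-1$ dimensions and $\dim\cT^\perp\ge(m-1)^2$.
The columns of $\bV_0$ fall within $\eps$ of it with a positive probability that depends only on $(m,d)$.
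This gives \eqref{eq:par} and \eqref{eq:loss}, and the last assertion is vacuous for these pairs once $C$ is large.
\end{proof}

\section{Missing Proof of Proposition~\ref{prop}}\label{sec:sharp}

This section is not used in the proof of Theorem~\ref{thm}.

\begin{proof}
As $d\ge2m$, we can extend $\bV^\star$ to a longer orthonormal list by vectors $\bz_1,\dots,\bz_m$.
Set $\bw_k^\star=\rho\bv_k^\star+\sqrt{1-\rho^2}\,\bz_k$.
Then $y=\rho M+\sqrt{1-\rho^2}\,\xi$, where $M=\max_k\bv_k^{\star\top}\bx$ and $\xi$ is a standard Gaussian.

Each stage of training is optimal, so $\cL(\hat{\bm\theta})$ is at most the loss of the experts $\rho\bv_{j,0}$ under the initial router.
That model predicts $\rho\max_j\bv_{j,0}^\top\bx=\rho M'\norm{\bx}/\sqrt d$.
Given $\bx$, the variable $M'$ is a maximum of $m$ independent standard Gaussians.
It is therefore a copy of $M$ that is independent of $\bx$.
The prediction error is
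\[
\rho(M'-M)+\rho M'\big(\norm{\bx}/\sqrt d-1\big)-\sqrt{1-\rho^2}\,\xi .
\]
We have $\Var M\lesssim1/\log m$ \cite[Proposition 4.7]{bt}, $\E[M^2]\lesssim\log m$, and
$\E(\norm{\bx}/\sqrt d-1)^2\le\E(\norm{\bx}^2/d-1)^2=2/d$.
The mean squared error is thus $O(1/\log m+(\log m)/d+1-\rho^2)$.
The first term absorbs the second, because $d\ge m^2$.
\end{proof}

\end{document}
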